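# When to Label Twice: The Capacity of a Noisy Benchmark

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study among how many binary classifiers a benchmark can identify the best, given a budget of $k$ noisy labels. The answer is $e^{Ck+o(k)}$, and we give exact formulas for the exponent $C$, optimized over all adaptive labeling strategies and all ways of scoring the classifiers. For two classifiers, Dorner and Hardt showed that one label per data point beats a majority vote. On large leaderboards, the case for single labels has a sharp boundary. If the test set is built without looking at the classifiers, single labels are optimal in the limit of small margins if and only if annotator accuracy is at least $\cos^2(\pi/8)\approx85.4\%$. If the labeler may look at the predictions, repeated labels can help by an unbounded factor at every noise level. Once models are as accurate as annotators, the gain is the ratio of their error rates, up to a factor between one and four.

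## 1 Introduction

A benchmark is labeled once and then has to judge every model that comes along. Its designer can spend the labeling budget on more data points or on better labels for fewer points. Dorner and Hardt (2024) proved that the first option wins when two classifiers are compared by test accuracy. They then asked how many classifiers a benchmark can reliably rank, and obtained a guarantee from a union bound. That guarantee is again largest for single labels.

A guarantee does not tell us what is possible. The union bound may be loose, majority voting discards information, and test accuracy need not be the best way to pick a winner. We determine the true exponential growth rate of the number of testable classifiers. By analogy with channel coding, we call it the *capacity* of the benchmark. Selecting among $N$ classifiers takes $(1+o(1))\log N/C$ labels, where $C$ is the capacity.

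**Theorem 1 (Informal).** *Suppose annotators have accuracy $q$, and we want to find a classifier of accuracy $p+\epsilon$ among many of accuracy at most $p$, for a small margin $\epsilon$.*

1. *For test sets built independently of the classifiers, single labels achieve capacity if $q>\cos^2(\pi/8)$. They fall short by a constant factor if $q<\cos^2(\pi/8)$.*
2. *If the labeler sees the predictions and $p\ge q$, allowing repeated labels multiplies the capacity by a factor of order $(1-q)/(1-p)$.*

For intuition, consider two kinds of data points. On the first, the classifiers split evenly and the true label is a toss-up. A second label is then partly redundant. On the second, the consensus of the classifiers is nearly always right, and the best classifier stands out by catching the exceptions. One label that contradicts the consensus is then probably a mistake, while several such labels are strong evidence. The threshold is where the hardest leaderboard starts to contain points of the second kind.

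Our capacity formulas hold for every margin. Below capacity, a multiplicative weights rule succeeds on every leaderboard, however correlated its classifiers are. Above capacity, the worst-case success probability of every method tends to zero.

### 1.1 Related Work

**Repeated labels.** The closest work is Dorner and Hardt (2024), whose homogeneous noise model and figure of merit we adopt. Their theorem concerns two classifiers, majority votes and test accuracy, so ours does not contradict it. Sheng et al. (2008) and Cheng et al. (2022) study repeated labels for training. Khetan et al. (2018) show that single labels optimize a generalization bound once annotators are good enough. Our threshold concerns the optimal rate itself. The relabeling rule in Section 4.3 resembles the early stopping rules of Awasthi et al. (2017) and Lee and Valiant (2021). In practice, benchmarks are often cleaned by rechecking labels that models dispute (Northcutt et al., 2021).

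**Selection from a finite class.** Optimal agnostic sample sizes are known up to constants (Mathiasen et al., 2026), but locating our threshold requires the constants. For clean labels, sharp constants appear in prediction with expert advice (Cesa-Bianchi et al., 1997; Brânzei and Peres, 2018). Resler and Mansour (2019) give the order of the regret under label noise. Charging errors to information gain goes back to Haussler et al. (1994) and Russo and Van Roy (2016). Turning such bounds into algorithms by minimax duality appears in Lattimore and György (2021). Our converse builds on the likelihood ratio method of Wolfowitz (1957).

**Active learning.** For clean labels, the order $(1-p)^2/\epsilon^2$ of the label complexity is known from lower bounds of Kääriäinen (2006) and Beygelzimer et al. (2009) and an upper bound of Hanneke (2025). Price and Zhou (2023) also generate candidates by multiplicative weights and then test them. We show that under annotator noise, this order cannot be reached without labeling points repeatedly.

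## 2 Formal Setup

Labels take values in $\{\pm1\}$ and logarithms are natural. A *leaderboard* consists of a distribution $\mathcal D$, a true labeling $y(x)$, and classifiers $c_1,\dots,c_N$ with risks $\mathcal R(c)=\mathbb P_{x\sim\mathcal D}(c(x)\ne y(x))$. Each requested label equals $y(x)$ with probability $q\in(1/2,1)$, independently of all others. We fix an accuracy $p\in(1/2,1)$ and a margin $\epsilon\in(0,1-p]$, and write
$$\beta=1-p,\qquad \alpha=\beta-\epsilon,\qquad \rho=2p-1,\qquad \lambda=2q-1.$$

We are promised that some classifier has risk at most $\alpha$, and we succeed if we return one with risk below $\beta$. If all other classifiers have risk at least $\beta$, this means identifying the best one. That is the setting of Dorner and Hardt, and our impossibility results hold within it. So that fresh samples are distinct points, we assume that no point has mass above $k^{-3}$, where $k$ is the label budget.

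We distinguish two kinds of labeling strategies.

- A *blind* strategy works with independent samples $x_1,x_2,\ldots\sim\mathcal D$. It chooses which index to label next using only its own randomness and the labels seen so far.
- An *informed* strategy knows $\mathcal D$ and the classifiers. It may request a label for any point at each step.

Both may return to earlier points. A *single-label* strategy never does. After labeling, a selection rule returns a classifier. It knows $p,\epsilon,q,\mathcal D$, the classifiers, and the labeled data.

A class of strategies has *capacity* $C$ if the following hold as $k\to\infty$. For $R<C$, some strategy and rule succeed with probability tending to one, uniformly over leaderboards with $N\le e^{Rk}$. For $R>C$, the worst-case success probability of every strategy and rule tends to zero.

We write $C_{\rm blind}$ and $C_{\rm inf}$ for the capacities of all blind and all informed strategies. Their single-label versions are $C_1$ and $C_{\rm inf,1}$.

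## 3 Parameterizing the Leaderboard

### 3.1 Capacity Formulas

A *profile* $\pi$ is a joint law of $(c,y)\in\{\pm1\}^2$. It describes the best classifier and the truth on some group of points. We set
$$f=\mathbb E_\pi c,\quad g=\mathbb E_\pi y,\quad a=\pi(c\ne y),\quad b=\frac{1-fg}2,\quad \Gamma=\mathrm{Cov}_\pi(c,y)=2(b-a).$$
Here $a$ is the risk of the best classifier. The number $b$ is the risk of an impostor whose predictions have the same mean but are independent of the truth. Let $\Omega$ be the set of distributions $\omega$ over profiles with
$$\int a\,d\omega\le\alpha,\qquad \int b\,d\omega\ge\beta.$$
This set is convex and weakly compact.

A *protocol* $\tau$ labels one point. It requests at least one and boundedly many labels, and decides when to stop based on the labels and a finite random seed. Its transcript $h$ records both. The protocol is *symmetric* if flipping all labels does not affect when it stops. We write $\tau=m$ for the protocol that always takes $m$ labels.

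Under a profile $\pi$, let $I_\tau(\pi)$ be the mutual information between $c$ and $h$, and let $|\tau|_\pi$ be the expected number of labels. The latter depends only on $g$, and is constant for symmetric $\tau$. The information per label is
$$i_\tau(\pi)=I_\tau(\pi)/|\tau|_\pi .$$

**Theorem 2.** *Running a symmetric protocol $\tau$ on fresh points until the budget is spent has capacity*
$$C(\tau)=\min_{\omega\in\Omega}\int i_\tau\,d\omega.$$
*In particular $C_1=C(1)$. Moreover,*
$$C_{\rm blind}=\sup_{\tau\text{ symmetric}}C(\tau),\qquad C_{\rm inf}=\inf_{\omega\in\Omega}\ \sup_{\pi\in\operatorname{supp}\omega}\ \sup_\tau\, i_\tau(\pi),$$
*and $C_{\rm inf,1}$ is given by the last formula with $\tau$ fixed to $1$.*

Appendix A proves achievability and Appendix B the converse.

### 3.2 Small Margins

Let $W_\pm$ be the law of the transcript given $y=\pm1$, and let $P_g=\frac{1+g}2W_++\frac{1-g}2W_-$. Define
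$$F_\tau(g)=\sum_h\frac{(W_+(h)-W_-(h))^2}{4P_g(h)},\qquad H_\tau(f,g)=\frac{(1-f^2)\,|\tau|_\pi}{F_\tau(g)}.$$
The Fisher information $F_\tau$ is positive and continuous on $[-1,1]$. Direct calculation and the product rule for the $\chi^2$-divergence give
$$F_1(g)=\frac{\lambda^2}{1-\lambda^2g^2},\qquad 4F_m(\pm1)=\bigl(1+4F_1(1)\bigr)^m-1.\tag{1}$$

**Lemma 1.** *For each $\tau$ there is a constant $B$ such that for all $\pi$ and all $\theta\ge0$,*
$$i_\tau(\pi)\ge\theta\Gamma-\tfrac12\theta^2e^{B\theta}H_\tau(f,g).\tag{2}$$
*For fixed $|f|,|g|<1$, we have $i_\tau=(1+o(1))\,\Gamma^2/(2H_\tau)$ as $\Gamma\to0$.*

*Proof.* The function $Z=(W_+-W_-)/(2P_gF_\tau(g))$ of the transcript is bounded uniformly in $g$. It satisfies $\mathbb E[Z\mid y]=y-g$ and $\mathbb EZ^2=1/F_\tau(g)$. Put $X=\theta|\tau|_\pi(c-f)Z$. The Donsker–Varadhan inequality states that $I_\tau\ge\mathbb EX-\log\mathbb E'e^X$, where $\mathbb E'$ makes $c$ and $h$ independent. Now (2) follows from $\mathbb EX=\theta|\tau|_\pi\Gamma$ and $e^X\le1+X+X^2e^{|X|}/2$.

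Given $c$, the transcript has law $P_{g'}$ with $g'=g+\Gamma(c-f)/(1-f^2)$. The expansion $\mathrm{KL}(P_{g'}\|P_g)\sim F_\tau(g)(g'-g)^2/2$ gives the second claim. ∎

Let $\mathcal N$ be the set of laws $\nu$ of $(f,g)\in[-1,1]^2$ with $\int fg\,d\nu=\rho$.

**Proposition 1.** *Let $\epsilon\to0$ with $p,q$ fixed.*

*(a) For symmetric $\tau$, we have $C(\tau)\sim2\epsilon^2/V(\tau)$, where $V(\tau)=\max_{\nu\in\mathcal N}\int H_\tau\,d\nu$.*

*(b) For a finite set $\mathcal T$ of protocols, let $H=\min_{\tau\in\mathcal T}H_\tau$ and $S=\max_{\nu\in\mathcal N}\int\sqrt H\,d\nu$. Then*
$$\inf_{\omega\in\Omega}\ \sup_{\pi\in\operatorname{supp}\omega}\ \max_{\tau\in\mathcal T}\,i_\tau(\pi)\ge(2-o(1))\,\epsilon^2/S^2.$$

*Proof.* Every $\omega\in\Omega$ has $\int\Gamma\ge2\epsilon$ and $\beta\le\int b\le\beta+\frac12\int\Gamma$. So if $\int\Gamma\to0$, all limit points of the law of $(f,g)$ lie in $\mathcal N$.

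(a) The value $V(\tau)$ is approached by finitely supported $\nu\in\mathcal N$ inside the open square. Indeed, take a finitely supported maximizer, shrink its atoms slightly, and restore the constraint with a small interior atom that has $fg>\rho$. Give each atom of such a $\nu$ the covariance $\Gamma=2\epsilon H_\tau/\int H_\tau\,d\nu$. For small $\epsilon$ this defines an $\omega\in\Omega$, and Lemma 1 gives $\int i_\tau\sim2\epsilon^2/\int H_\tau\,d\nu$. This proves the upper bound.

A minimizing $\omega$ therefore has $\int i_\tau=O(\epsilon^2)$. Taking $\theta=\epsilon$ in (2) gives $\int\Gamma=O(\epsilon)$, so $\int H_\tau\le V(\tau)+o(1)$. Taking $\theta=2\epsilon/V(\tau)$ now gives the lower bound.

(b) Suppose $\max_{\mathcal T}i_\tau\le C$ on the support of $\omega$. We may assume $0<C=O(\epsilon^2)$. Inequality (2) with $\theta=\sqrt{2C/(H+\sqrt C)}$ gives $\Gamma\le\sqrt{2C}(\sqrt H+o(1))$, uniformly on the support. Hence $\int\Gamma\to0$ and $2\epsilon\le\sqrt{2C}(S+o(1))$. ∎

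### 3.3 Application to Benchmarking

We first bound what the customary procedure can achieve.

**Proposition 2.** *For each odd $m$, ranking by test accuracy against $m$-label majority votes fails at rates above $(1+o(1))\lambda^2\epsilon^2/(2p\beta)$ as $\epsilon\to0$.*

*Proof.* Take $k^3$ equally likely points. Let one classifier err independently on each with probability $\alpha'<\alpha$, and all others with probability $\beta'>\beta$. With high probability, their risks lie below $\alpha$ and above $\beta$ respectively, and the $n=\lfloor k/m\rfloor$ test points are distinct.

Let $(1+\mu)/2$ be the accuracy of a majority vote and fix $s>\mu(\beta'-\alpha')$. With high probability, a competitor beats the best classifier if it errs on at most a fraction $\beta'-s$ of the correctly labeled points and at least a fraction $\beta'+s$ of the mislabeled ones. Given the labels, these events are independent across competitors. Each has probability at least $\exp(-n\max_\pm\mathrm{KL}(\beta'\pm s\|\beta')-o(n))$.

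Letting $\alpha'\to\alpha$, $\beta'\to\beta$ and $s\to\mu\epsilon$ bounds the rate by $(1+o(1))\mu^2\epsilon^2/(2mp\beta)$. Finally, $\mu^2\le m\lambda^2$ by Dorner and Hardt (2024, Section 3.1). ∎

The table compares this with the capacities derived in the next section. Entries are small-margin rates in units of $\lambda^2\epsilon^2$, for $p\ge q\ge\cos^2(\pi/8)$.

| Method | Rate | $p=0.95,\ q=0.9$ |
|---|---|---|
| Union bound of Dorner and Hardt, independent errors | $1/(4p\beta)$ | 5.3 |
| Test accuracy with majority votes | at most $1/(2p\beta)$ | at most 10.6 |
| Blind, with or without repeated labels | $1/\beta$ | 20 |
| Informed, single labels | $1/(8p\beta q(1-q))$ | 29.2 |
| Informed, repeated labels | $1/(4q\beta^2)$ to $1/(2\beta^2)$ | 111 to 200 |

## 4 Proof of the Main Theorem

Let
$$\varphi(z)=\tfrac{1+z}2\log(1+z)+\tfrac{1-z}2\log(1-z)=\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)}$$
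be the capacity of a binary symmetric channel with correlation $z$. Let $q^*=\cos^2(\pi/8)$, which corresponds to $\lambda=1/\sqrt2$.

**Theorem 3.**

*(a) We always have $C_{\rm blind}\le2\beta\,\varphi(\lambda\epsilon/\beta)$. If $q\ge11/12$ or $\lambda(1-2\epsilon/\beta)\ge1/\sqrt2$, then*
$$C_1=C_{\rm blind}=2(1-p)\,\varphi\!\left(\frac{(2q-1)\epsilon}{1-p}\right).$$

*(b) Let $\epsilon\to0$. If $q\ge q^*$, then $C_{\rm blind}/C_1\to1$. If $q<q^*$, then*
$$1<\liminf C_{\rm blind}/C_1\le\limsup C_{\rm blind}/C_1\le2p.$$

*(c) As $\epsilon\to0$,*
$$(1-o(1))\frac{\lambda^2\epsilon^2}{4q\beta^2}\le C_{\rm inf}\le(1+o(1))\frac{\lambda^2\epsilon^2}{2\beta^2}.$$
*If $p\ge q$, then $C_{\rm inf,1}\sim\lambda^2\epsilon^2/(8p\beta q(1-q))$, and thus*
$$2p\,\frac{1-q}{1-p}-o(1)\le\frac{C_{\rm inf}}{C_{\rm inf,1}}\le4pq\,\frac{1-q}{1-p}+o(1).$$

We first exhibit a leaderboard on which repeated labels never help, and show that it is the hardest one when annotators are accurate. We then find the hardest leaderboards below the threshold and improve on single labels there. Finally, we analyze a relabeling rule for the informed case.

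### 4.1 Accurate Annotators

Put $t=\epsilon/\beta$, and let $\pi_t$ be the profile with $f=g=0$ and $\Gamma=t$. Let $\omega_0$ put mass $2\beta$ on $\pi_t$ and the rest on the profile with $c=y=1$. Then $\omega_0\in\Omega$.

**Lemma 2.** *Every protocol satisfies $i_\tau(\pi_t)\le\varphi(\lambda t)$.*

*Proof.* Condition on the transcript so far and let $u$ be the posterior mean of $y$. It equals $\tanh(n\operatorname{artanh}\lambda)$ for an integer $n$, so $u=0$ or $|u|\ge\lambda$. If $u=0$, the next label has mean $\lambda tc$ given $c$. Otherwise its mean is
$$\lambda\,\frac{u+ct}{1+ctu}=r\cdot\lambda tc+(1-r)\cdot\frac\lambda u,\qquad r=\frac{1-u^2}{1-t^2u^2}\in[0,1].$$
Since $|\lambda/u|\le1$, the label can be produced by sending $c$ through a symmetric channel with correlation $\lambda t$ and sometimes replacing the output by an independent coin. It thus carries at most $\varphi(\lambda t)$ information about $c$. The chain rule finishes the proof. ∎

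Inserting $\omega_0$ into Theorem 2 gives
$$C_{\rm blind}\le2\beta\varphi(\lambda t),\qquad C_{\rm inf}\le\varphi(\lambda t).\tag{3}$$
The matching bound for single labels rests on an inequality proven in Appendix C.

**Lemma 3.** *Let $\pi$ have $\Gamma>0$, and put $z=\lambda\Gamma/(2b)$. If $\lambda\ge5/6$ or $z\le\lambda-1/\sqrt2$, then $I_1(\pi)\ge2b\,\varphi(z)$.*

*Proof of Theorem 3(a).* Let $\theta=\operatorname{artanh}(\lambda t)$. We claim that every profile satisfies
$$I_1(\pi)\ge\theta\lambda\Gamma-2b\log\cosh\theta.\tag{4}$$
This is trivial for $\Gamma\le0$. Whenever Lemma 3 applies, it follows from $\varphi(z)\ge\theta z-\log\cosh\theta$.

In the remaining case, $z>z_0:=\lambda-1/\sqrt2\ge2\lambda t$. Mix $\pi$ with the product of its marginals so as to reduce $z$ to $z_0$. This leaves $b$ unchanged. Convexity of mutual information in the channel and Lemma 3 give $I_1(\pi)\ge2bz\,\varphi(z_0)/z_0$. Comparing power series shows $\varphi(z_0)/z_0\ge\operatorname{artanh}(z_0/2)\ge\theta$, so (4) holds again.

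Integrating (4) against $\omega\in\Omega$ yields
$$\int I_1\ge2(\theta\lambda-\log\cosh\theta)\int b-2\theta\lambda\int a.$$
The first coefficient is nonnegative, since $\log\cosh\theta\le\theta\tanh\theta\le\theta\lambda$. The right side is therefore at least $2\theta\lambda\epsilon-2\beta\log\cosh\theta=2\beta\varphi(\lambda t)$. ∎

### 4.2 The Threshold

We compute $v(\lambda):=\lambda^2V(1)=\max_{\nu\in\mathcal N}\int(1-f^2)(1-\lambda^2g^2)\,d\nu$.

**Lemma 4.** *For $\lambda\ge1/\sqrt2$, we have $v(\lambda)=1-\rho$. For $\lambda\le1/\sqrt2$,*
$$v(\lambda)=(1-\lambda^2)(1+f_0^2-2f_0\rho),\qquad f_0=\max\left\{\rho,\ \frac{\lambda}{\sqrt{1-\lambda^2}}\right\},$$
*and every maximizer has total mass $\rho/f_0$ on the two points $\pm(f_0,1)$ and the rest on $(0,0)$.*

*Proof.* Let $\lambda\le1/\sqrt2$, so that $f_0\le1$. Maximizing over $f\in\mathbb R$ gives
$$(1-f^2)(1-\lambda^2g^2)+2(1-\lambda^2)f_0fg\le1-\lambda^2g^2+\frac{(1-\lambda^2)^2f_0^2g^2}{1-\lambda^2g^2}.$$
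The right side is strictly convex in $g^2$. It equals $1$ at $g=0$ and $(1-\lambda^2)(1+f_0^2)\ge1$ at $g^2=1$. So the left side is at most $(1-\lambda^2)(1+f_0^2)$. Equality holds exactly at $\pm(f_0,1)$, and also at $(0,0)$ if $f_0=\lambda/\sqrt{1-\lambda^2}$. Integrating proves both claims.

For larger $\lambda$, we have $v(\lambda)\le v(1/\sqrt2)=1-\rho$. Mass $\rho$ on $(1,1)$ and $1-\rho$ on $(0,0)$ attains this value. ∎

*Proof of Theorem 3(b).* By (3) and Proposition 1(a),
$$\limsup C_{\rm blind}/C_1\le v(\lambda)/(1-\rho).$$
This equals one for $q\ge q^*$. It is always at most $1+\rho=2p$, because $\int f^2\,d\nu\ge\rho^2$.

Now let $q<q^*$, so that $f_0<1$. Let $\tau_s$ choose randomly between one label and $m$ labels, spending a share $s$ of the budget on the latter. Its Fisher information per label is $F^s=(1-s)F_1+sF_m/m$. If $\nu_s$ attains $V(\tau_s)$, then
$$\frac{V(\tau_s)-V(1)}s\le\int(1-f^2)\frac{F_1-F_m/m}{F^sF_1}\,d\nu_s.$$
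As $s\to0$, the functions $H_{\tau_s}$ converge uniformly to $H_1$. Hence every limit point of $\nu_s$ is a maximizer from Lemma 4, and the limit superior of the right side is at most
$$\frac\rho{f_0}(1-f_0^2)\,\frac{F_1(1)-F_m(1)/m}{F_1(1)^2}+\frac1{F_1(0)}.$$
By (1), this is negative for large $m$. For such an $m$ and a small fixed $s$, we get $V(\tau_s)<V(1)$. Thus $C(\tau_s)/C_1\to V(1)/V(\tau_s)>1$. ∎

Even labeling every point twice can beat labeling every point once. Two labels agree with probability $(1+\lambda^2)/2$, and then act as one label with correlation $\lambda_2=2\lambda/(1+\lambda^2)$. Otherwise they carry no information. Therefore
$$\frac{C(2)}{C_1}\to\frac{v(\lambda)}{(1+\lambda^2)\,v(\lambda_2)}.$$
For $q=1/\sqrt2\approx0.71$ and $p\ge3/4$, this equals $\sqrt2\,p$. At $p=0.95$, that is a gain of 34%.

### 4.3 Informed Labeling

The rule we use keeps labeling a point until we are more certain about it than we were at the start.

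**Lemma 5.** *Let $|g|<1$. Let $\tau$ stop as soon as the posterior mean of $y$, under prior mean $g$, exceeds $|g|$ in absolute value. Then*
$$|\tau|_\pi/F_\tau(g)\le(1+\lambda)(1-g^2)/\lambda^2.$$

*Proof.* Assume $g\ge0$, and put $A_0=\operatorname{artanh}g$ and $\Lambda=\operatorname{artanh}\lambda$. After labels $\ell_1,\dots,\ell_n$, the posterior mean is $\tanh A_n$, where $A_n=A_0+\Lambda\sum_i\ell_i$. Let $A$ be the value of $|A_n|$ on stopping. Put $u=\tanh A$ and $\Delta=A-A_0\in(0,\Lambda]$.

The posterior mean also equals $g+(1-g^2)(W_+-W_-)/(2P_g)$. Computing its variance, and applying Wald's identity to $yA_n$, we get
$$(1-g^2)^2F_\tau(g)=\mathbb E[u^2-g^2],\qquad \lambda\Lambda|\tau|_\pi=\mathbb E[uA-gA_0].$$
Since $\tanh(s)/s$ is decreasing,
$$uA-gA_0\le(u+g)\Delta,\qquad u-g=\frac{(1-g^2)\tanh\Delta}{1+g\tanh\Delta}\ge\frac{(1-g^2)\lambda\Delta}{(1+\lambda)\Lambda}.$$
Hence $u^2-g^2\ge\frac{(1-g^2)\lambda}{(1+\lambda)\Lambda}(uA-gA_0)$. Taking expectations proves the claim. ∎

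*Proof of Theorem 3(c).* The upper bound on $C_{\rm inf}$ is (3). For the lower bound, fix $\xi>0$. For every $g\in[-1,1]$, some bounded protocol satisfies
$$|\tau|_\pi/F_\tau(g)<2q(1-g^2)/\lambda^2+\xi.$$
For $|g|<1$, truncate the rule of Lemma 5 sufficiently late. For $|g|=1$, use (1) with large $m$. By continuity and compactness, a finite set $\mathcal T$ of protocols covers all $g$. Since $(1-f^2)(1-g^2)\le(1-fg)^2$, Proposition 1(b) applies with $S\le2\beta\sqrt{2q}/\lambda+\sqrt\xi$. Now let $\xi\to0$.

For single labels, let $\omega$ be the point mass at the profile with means $(\rho/g,g)$ and $\Gamma=2\epsilon$, where $\rho<g<1$. Applying Lemma 1 and then letting $g\to1$ shows
$$C_{\rm inf,1}\le\frac{(2+o(1))\lambda^2\epsilon^2}{(1-\lambda^2)(1-\rho^2)}.$$
If $p\ge q$, then $B=\rho\sqrt{(1-\lambda^2)/(1-\rho^2)}$ is at least $\lambda$. Cauchy–Schwarz gives
$$\sqrt{(1-f^2)(1-\lambda^2g^2)}+Bfg\le\sqrt{1+(B^2-\lambda^2)g^2}\le\sqrt{\frac{1-\lambda^2}{1-\rho^2}}.$$
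So for $\mathcal T=\{1\}$ we have $\lambda S\le\sqrt{(1-\lambda^2)(1-\rho^2)}$, and Proposition 1(b) gives the matching lower bound. Finally, $(1-\lambda^2)(1-\rho^2)=16p\beta q(1-q)$. ∎

## 5 Conclusion

For a test set that is fixed in advance and labeled by accurate annotators, our results strengthen the advice of Dorner and Hardt. No adaptive labeling strategy, combined with any scoring rule, has higher capacity than single labels. The advice reverses at small margins when annotator accuracy drops below 85.4%. It reverses much more strongly when labels can be targeted and the models outperform the annotators.

These conclusions have limits. Capacity describes the worst case over leaderboards as $N\to\infty$, and lower-order terms may dominate for a few dozen models. We assume independent, homogeneous label noise and free unlabeled data. Our selection rule needs to know $p$, $\epsilon$ and $q$.

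Three problems remain open. First, we have not identified the optimal blind protocol below the threshold. Second, we do not know the least accuracy at which single labels are optimal for all margins, although Theorem 3 places it between $\cos^2(\pi/8)$ and $11/12$. Third, we do not know how the threshold depends on the number of classes.

## A Proving Theorem 2: Achievability

We use the minimax theorem in the following form (Sion, 1958). If a function on a product of two convex sets is affine and continuous in each argument, and one set is compact, then infimum and supremum commute. In this appendix we also allow the empty protocol, which has zero cost and zero information.

**Lemma 6.** *Let $\mathcal T$ be a finite set of protocols, let $C>0$, and put*
$$G(\pi)=\max_{\tau\in\mathcal T}\bigl(I_\tau(\pi)-C|\tau|_\pi\bigr).$$
*Suppose $\int G\,d\omega>0$ for all $\omega\in\Omega$. Then every rate $R<C$ is achievable by running protocols from $\mathcal T$ on fresh samples and then collecting $o(k)$ single labels.*

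*Proof.* **Multipliers.** By compactness, $\int G\,d\omega$ has a positive minimum on $\Omega$. Applying the minimax theorem to the Lagrangian gives $\gamma>0$ and $s_1,s_2\ge0$ with
$$G(\pi)\ge4\gamma-s_1(a-\alpha)+s_2(b-\beta)\quad\text{for all }\pi.\tag{5}$$
Choose $\kappa\in(0,1)$ with $\kappa s_2^2/8\le\gamma$. Then choose $\xi\in(0,1/2)$ with $\kappa s_2\xi/2-2\log(1-\xi)\le\kappa\gamma$.

**One round.** In a round, we run a protocol with probability $\kappa$ and otherwise request nothing. Let $o$ be the outcome and $|o|$ its number of labels. For $u\in[-1,1]$, put $Q_u(c)=(1+uc)/2$. A *move at $u$* consists of a protocol $\tau\in\mathcal T$ and multipliers $r(c,o)\in[\xi/4,2/\xi]$ with
$$\sum_cQ_u(c)\,r(c,o)\le1\quad\text{for all }o.$$
Its payoff is $Y=\log r(c,o)-C|o|$.

Against a profile $\pi$, take a protocol attaining $G(\pi)$. Put $u'=(1-\xi)u$ and
$$r(c,o)=(1-\xi)\,\frac{(1-\xi)\pi(c\mid o)+\xi/2}{Q_{u'}(c)}.$$
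This is a move, because $Q_{u'}=(1-\xi)Q_u+\xi/2$. Using Pinsker's inequality $\mathrm{KL}(Q_f\|Q_{u'})\ge(f-u')^2/2$, we obtain
$$\mathbb E_\pi Y\ge\kappa G(\pi)+\tfrac12(f-u')^2+2\log(1-\xi).$$
We also have $b\ge(1-ug)/2-(|f-u'|+\xi)/2$. Combining these bounds with (5) and the choice of $\kappa$ and $\xi$ gives $\mathbb E_\pi Y\ge\mathbb E_\pi\Psi_u$, where
$$\Psi_u(c,y)=\kappa\left[2\gamma-s_1\bigl(\mathbb 1\{c\ne y\}-\alpha\bigr)+s_2\Bigl(\frac{1-uy}2-\beta\Bigr)\right].$$
By the minimax theorem, for each $u$ some random move satisfies $\mathbb E[Y\mid c,y]\ge\Psi_u(c,y)$ for all four pairs $(c,y)$ at once.

**The selection rule.** Start with uniform weights $w_0$ on the classifiers. In round $t$, draw $x_t\sim\mathcal D$ and compute the consensus $u=\sum_jw_t(j)c_j(x_t)$. Play the random move at $u$ and set
$$w_{t+1}(j)\propto w_t(j)\,r(c_j(x_t),o_t).$$
The normalizing constant is at most one.

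Let $c_J$ have risk at most $\alpha$, and let $Y_t$ be the payoff at $c=c_J(x_t)$. Since $w_T(J)\le1$, for every $T$ we have
$$\sum_{t<T}Y_t+C\sum_{t<T}|o_t|\le\log N\le Rk.\tag{6}$$
Given the past, $Y_t$ has mean at least $\kappa[2\gamma+s_2(\mathcal R_t-\beta)]$, where $\mathcal R_t=\sum_jw_t(j)\mathcal R(c_j)$. Put $\delta=\gamma/(1+s_2)$ and call $w_t$ *good* if $\mathcal R_t<\beta-\delta$. While the weights are not good, this conditional mean is at least $\kappa\gamma$.

Let $n=\lceil2Rk/(\kappa\gamma)\rceil$, and let $T$ be the first good time, capped at $n$. The payoffs are bounded. Azuma's inequality and (6) thus give, with probability $1-o(1)$,
$$\kappa\gamma T+C\sum_{t<T}|o_t|\le Rk+k^{2/3}.$$
Hence $T<n$, and good weights appear after at most $Rk/C+o(k)$ labels. We may therefore halt after $n$ rounds, or once $(1+R/C)k/2$ labels have been used.

**The final comparison.** Draw $\lceil\log k\rceil$ candidates from each weight vector encountered. By Markov's inequality, a draw from good weights has risk at most $\beta-\delta/2$ with probability at least $\delta/2$. So with high probability, one of the $O(k\log k)$ candidates has such a risk.

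Return the candidate with the highest test accuracy on $\lceil\sqrt k\rceil$ fresh points with one label each. The expected test error of $c$ is $1-q+\lambda\mathcal R(c)$. By Hoeffding's inequality and a union bound, the winner has risk below $\beta$ with probability $1-o(1)$. ∎

For a symmetric $\tau$ and $C<C(\tau)$, apply the lemma with $\mathcal T=\{\tau\}$. The labeling then does not depend on the classifiers, so the test set can be prepared in advance. The rule draws its own unlabeled points. For the final comparison, it uses the first labels of unused test points.

Now let $C$ be below the formula for $C_{\rm inf}$. Each $\omega\in\Omega$ has a protocol $\tau$ with $\int(I_\tau-C|\tau|_\pi)_+\,d\omega>0$. This is an open condition on $\omega$, so finitely many protocols suffice for all of $\Omega$. Apply the lemma to these and the empty protocol.

For $C_{\rm inf,1}$, use only $\tau=1$ and the empty protocol. The $O(k)$ sampled points are distinct with probability $1-O(1/k)$, and we abort otherwise.

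## B Proving Theorem 2: The Converse

Let $C$ exceed the value claimed in Theorem 2. Then some $\omega\in\Omega$ satisfies the corresponding condition below.

- For a fixed symmetric protocol, $\int i_\tau\,d\omega\le C$.
- For blind strategies, the same holds for all symmetric $\tau$.
- For informed strategies, $i_\tau\le C$ on $\operatorname{supp}\omega$ for all $\tau$, or for $\tau=1$ in the single-label case.

The second case uses the minimax theorem. The functions $i_\tau$ with symmetric $\tau$ form a convex set, since protocols may randomize. In that case we also make $\omega$ invariant under $(c,y)\mapsto(-c,-y)$, which preserves all conditions.

**Adding slack.** Replace each $\pi$ by $(1-\xi)\pi+\xi\pi^\circ$, where under $\pi^\circ$ the value $c=y$ is uniform. Now $|f|\le1-\xi$ and $\int b>\beta$. Either $\int a<\alpha$, or $a=0$ almost surely.

Conditioning on the mixture component shows that $I_\tau$ grows by at most $\xi\log2$ plus the binary entropy of $\xi$. The cost $|\tau|_\pi$ remains at least one, and at least $1-\xi$ times its old value. So the conditions above persist after an arbitrarily small increase in $C$.

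**A random leaderboard.** Fix $\gamma>0$ and put $N=\lceil e^{(C+2\gamma)k}\rceil$ and $K=e^{(C+\gamma)k}$. Let $\mathcal D$ be uniform on $k^3$ points, and draw a uniform index $J$. Independently for each point $x$:

1. Draw $\pi_x\sim\omega$.
2. Draw $c_1(x),\dots,c_N(x)$ independently from the first marginal of $\pi_x$.
3. Draw $y(x)\sim\pi_x(\cdot\mid c_J(x))$.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the risk of $c_J$ is at most $\alpha$ and all other risks exceed $\beta$. It suffices to show that the selected index $\hat J$ equals $J$ with probability $o(1)$. At a cost of $O(1/k)$ in probability, we may assume that blind strategies sample without replacement.

**Change of measure.** Let $\sigma$ be the sequence of $k$ queried points and their labels. Let $h_{x,t}$ be the labels of $x$ up to time $t$. For a classifier $c$, define
$$L_t(c,\sigma)=\prod_x\frac{\pi_x(c(x)\mid h_{x,t})}{\pi_x(c(x))}.$$
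Let $\mathbb Q$ be the law under which each $y(x)$ is drawn from the second marginal of $\pi_x$, independently of the predictions. Given the profiles, the predictions and $J=j$, the first $t$ steps have density $L_t(c_j,\sigma)$ with respect to $\mathbb Q$. Each step changes $L_t$ by a factor in $[1/B,B]$, where $B=q/(1-q)$. We have
$$\mathbb P\bigl(\hat J=J,\ L_k(c_J,\sigma)\le K\bigr)\le K/N\to0.$$
It remains to show that $L_t(c_J,\sigma)$ is unlikely ever to exceed $K$.

Let $X(c,\sigma)\in[0,BK]$ be the first value of $L_t$ above $K$, or zero if there is none. Given the profiles and predictions, the probability in question is the $\mathbb Q$-expectation of $\frac1N\sum_jX(c_j,\sigma)$.

For fixed profiles and a fixed sequence $\sigma$, the variables $X(c_j,\sigma)$ are independent with a common mean $\bar X(\sigma)$. Since $e^s\le1+2s$ on $[0,1]$, Markov's inequality gives
$$\mathbb P\Bigl(\sum_jX(c_j,\sigma)>2N\bar X(\sigma)+BKk^2\Bigr)\le e^{-k^2}.$$
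There are only $(2k^3)^k$ sequences $\sigma$. By a union bound, the probability in question is at most $2\,\mathbb E_{\mathbb Q}\bar X(\sigma)+o(1)$.

Draw an additional classifier $c^*$ in the same way as the others, and hide it from the strategy. Reversing the change of measure, $\mathbb E_{\mathbb Q}\bar X(\sigma)$ is the probability that $L_t(c^*,\sigma)$ ever exceeds $K$ when $y$ is generated from $c^*$. In this experiment, given the profiles, the visible predictions are merely private randomness for the strategy.

**The hidden classifier.** We show that $\log L_t(c^*,\sigma)\le Ct+o(k)$ with probability $1-o(1)$, for any deterministic time $t\le k$. Since the increments are bounded, applying this at a constant number of evenly spaced times finishes the proof.

Let $u_x=\pi_x$ for informed strategies, and let $u_x$ be a constant for blind ones. Define
$$\iota(u,h)=\mathbb E\left[\log\frac{\pi(c\mid h)}{\pi(c)}\,\middle|\,u,h\right]\in[0,\log(2/\xi)].$$
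Condition on all $u_x$, the strategy's randomness, and the first $t$ steps. The summands of $\log L_t$ are then independent, with bounded second moments, and at most $k$ of them are nonzero. By Chebyshev's inequality, $\log L_t=\sum_x\iota(u_x,h_{x,t})+o(k)$ with high probability.

For a fixed protocol, the law of large numbers bounds this sum by $Ct+o(k)$. For informed single labels, each step adds a bounded term with conditional mean at most $C$, so Azuma's inequality does the same.

For the two unrestricted classes, set $U_0=\iota$ and
$$U_{n+1}(u,h)=\max\bigl\{\iota(u,h),\ \mathbb E[U_n(u,h\ell)\mid u,h]-C\bigr\},$$
where $h\ell$ appends one more label. These functions increase to a limit $U$ with
$$\iota\le U\le\log(2/\xi),\qquad U(u,h)\ge\mathbb E[U(u,h\ell)\mid u,h]-C.$$
The number $U_n(u,\emptyset)$ is the largest value of information minus $C$ times cost, over rules that take between zero and $n$ labels. In the blind case the recursion is invariant under flipping all labels, so a symmetric rule attains it. Our condition on $\omega$ therefore gives $U(u,\emptyset)=0$.

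It follows that $\sum_xU(u_x,h_{x,t})-Ct$ is a supermartingale that starts at zero and has bounded increments, whichever points the strategy revisits. Azuma's inequality and $\iota\le U$ complete the proof. ∎

## C Proving Lemma 3

Since $\Gamma>0$, we have $|f|<1$. Write $\mathbb E[y\mid c]=s+cd$, so that
$$d=\frac{\Gamma}{1-f^2}>0,\qquad |s|+d\le1,\qquad g=s+fd.$$
Put $\delta=\lambda d$ and $M=(1-fg)/(1-f^2)$. Then $z=\delta/M$.

**Reduction to moments.** We have $I_1=\mathbb E\varphi(\lambda s+c\delta)-\varphi(\lambda g)$. This is $(1-f^2)\delta^2$ times the second divided difference of $\varphi$ at $\lambda s-\delta$, $\lambda g$ and $\lambda s+\delta$. By the Hermite–Genocchi formula, a second divided difference is half the mean of $\varphi''$ at a uniformly random convex combination of its three nodes. Thus
$$I_1=\tfrac12(1-f^2)\delta^2\,\mathbb E\varphi''(w+\delta\zeta),\qquad w=\lambda\bigl((1-D)s+Dg\bigr).$$
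Here $D$ has density $2(1-D)$ on $[0,1]$, and given $D$, the variable $\zeta$ is uniform on $[D-1,1-D]$. Likewise $\varphi(z)=\frac12z^2\,\mathbb E\varphi''(z\zeta)$. So we need to show
$$\mathbb E\varphi''(w+\delta\zeta)\ge M^{-1}\,\mathbb E\varphi''(\delta\zeta/M).$$

Let $S_n(w)=\frac12[(1-w)^{-n}+(1+w)^{-n}]$, so that $\varphi''=S_1$. Expand both sides in powers of $\delta\zeta$. The series converge because $|w|+\delta|\zeta|\le\lambda$ and $z\le\lambda$. Odd powers have mean zero. Comparing the terms of degree $n-1$, it suffices to prove
$$\mathbb E_nS_n(w)\ge M^{-n}\quad\text{for all odd }n,\tag{7}$$
where under $\mathbb E_n$ the variable $D$ has density $(n+1)(1-D)^n$ and mean $1/(n+2)$.

Since $S_n\ge1$, this is clear for $M\ge1$. So let $\mu=1-M>0$. Then $fg>f^2$, and after flipping both signs we may assume $0<f<g$. The definition of $M$ and the bound $d\le1-s$ give
$$g=\frac\mu f+(1-\mu)f,\qquad s\ge\frac{g-f}{1-f}=\frac\mu f+\mu.\tag{8}$$
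As $s\le1$, it follows that $\mu\le1/2$.

**The case $z\le\lambda-1/\sqrt2$.** Here $\delta\le z$ and $g\ge s\ge g(1-d)$. Hence $w\ge(\lambda-\delta)g\ge g/\sqrt2$. By (8), $g^2\ge4\mu(1-\mu)\ge2\mu$, so $w^2\ge\mu$. The power mean inequality now gives
$$S_n(w)\ge S_1(w)^n=(1-w^2)^{-n}\ge M^{-n}.$$

**The case $\lambda\ge5/6$.** By (8),
$$w\ge\lambda\left(\frac\mu f+fA\right),\qquad A=D+\mu(1-2D)\ge0.$$
The function $S_n$ is a power series in $w^2$ with nonnegative coefficients. By Jensen's inequality, $\mathbb E_nS_n(w)\ge S_n(\bar w)$, where $\bar w^2=\mathbb E_nw^2$.

For $n=1$, we have $\mathbb ED=1/3$ and $\mathbb ED^2=1/6$. So $\mathbb EA\ge1/3$ and $\mathbb EA^2\ge1/6$, and
$$\bar w^2\ge\lambda^2\left(\frac{\mu^2}{f^2}+\frac{2\mu}3+\frac{f^2}6\right)\ge\frac{25}{36}\left(\frac23+\frac2{\sqrt6}\right)\mu\ge\mu.$$
This proves (7) for $n=1$.

For $n\ge3$, the bound $4\lambda^2\ge5/2$ gives
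$$\bar w^2\ge4\lambda^2\mu\,\mathbb E_nA=4\lambda^2\mu\,\frac{1+n\mu}{n+2}\ge\mu^2+\frac{2\mu}{n+1}.\tag{9}$$
Let $\Phi(w)=1-S_n(w)^{-1/n}$. For $w\in[0,1)$, the power mean inequality and $\tanh x\ge x/\sqrt{1+x^2}$ show
$$\Phi'(w)=\frac{S_{n+1}(w)}{S_n(w)^{(n+1)/n}}\tanh\bigl((n+1)\operatorname{artanh}w\bigr)\ge\frac{(n+1)w}{\sqrt{1+(n+1)^2w^2}}.$$
Integrating from zero and using (9),
$$\Phi(\bar w)\ge\frac{\sqrt{1+(n+1)^2\bar w^2}-1}{n+1}\ge\mu.$$
Hence $S_n(\bar w)\ge M^{-n}$, which proves (7). ∎
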